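# Characterizing When Exact Penalization of Every Weighted Sum Is Uniform in Convex Vector Optimization with Cone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex vector optimization problems with cone constraints, finite-valued objectives, a polyhedral ground set, and a nonempty compact set of weakly efficient solutions. No constraint qualification is assumed. Suppose that a penalty of order $\gamma=1/\nu\le 1$ is exact for each weighted sum of the objectives, with a parameter depending on the weight. We ask whether it must be exact for the vector problem. For finitely many inequality constraints of Hölder class $C^s$, $s\ge1$, this is always so if and only if $s\ge\nu$, strictly unless $\nu$ is an integer, and $(s-m)(\nu-1)\ge m-1$, where $m$ is the largest even integer not exceeding $\nu$. The required smoothness is not monotone in the order: $\gamma=1,\,1/2,\,2/5,\,1/3$ require $s\ge 1,\,3,\,8/3,\,3$, respectively. For $\gamma=1$ and $C^1$ constraint maps into a finite-dimensional space, it is always so if and only if the constraint cone is polyhedral. Finally, for each $k\ge1$, we give a linear biobjective semidefinite program in which every weighted sum has a Lagrange multiplier, while the vector penalty function is exact only for $\gamma\le 2^{-k}$.

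**Key Words.** Optimization problem with cone constraints, weakly efficient solutions, exact penalization, lower-order penalty functions, polyhedral cones.

## 1. Introduction and Preliminaries

Let $R^l$ carry the componentwise order, let $e=(1,\dots,1)$, and let $\Lambda=\{\lambda\in R^l_+:\langle\lambda,e\rangle=1\}$ be the set of weights. Let $K$ be a closed convex cone in a normed space $Y$, with dual cone $K^*$, and put $K^0=\{\mu\in K^*:\|\mu\|\le1\}$. Whenever $K$ is called polyhedral, $Y$ is finite-dimensional. We study the problem

$$\text{(P)}\qquad \min\ f(x),\quad \text{s.t.}\quad x\in X,\quad g(x)\in-K.$$

Its feasible set is denoted by $X_0$, and its sets of weakly efficient and efficient solutions by WE and E. The following assumptions hold throughout:

- $X\subset R^n$ is polyhedral;
- each component $f_i:R^n\to R$ of $f$ is convex;
- $g:R^n\to Y$ is continuous and convex with respect to $K$;
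- WE is nonempty and compact.

The constraint violation

$$d(x)=\operatorname{dist}(g(x),-K)=\max_{\mu\in K^0}\mu(g(x))$$

is convex. For $\gamma>0$, Huang, Yang, and Teo (Ref. 1) consider the penalty function

$$p_\gamma(x,r)=f(x)+r\,d(x)^\gamma e,\qquad x\in X,\ r>0,$$

under the condition that, for some $r_0>0$ and $m_0\in R$,

$$f_i(x)+r_0d(x)^\gamma\ge m_0,\qquad \forall x\in X,\quad i=1,\dots,l.\tag{1}$$

We write $\mathrm{WE}_r$ and $\mathrm E_r$ for the weakly efficient and efficient sets of $p_\gamma(\cdot,r)$ on $X$. Put

$$v(\lambda)=\inf_{x\in X_0}\langle\lambda,f(x)\rangle,\qquad \Delta_\gamma(\lambda,r)=v(\lambda)-\inf_{x\in X}\langle\lambda,p_\gamma(x,r)\rangle,\qquad \Delta_\gamma(r)=\sup_{\lambda\in\Lambda}\Delta_\gamma(\lambda,r).$$

**Definition 1.1.** A weight $\lambda$ is exact of order $\gamma$ if $\Delta_\gamma(\lambda,r)=0$ for some $r$. The function $p_\gamma$ is exact if $\mathrm{WE}_r=\mathrm{WE}$ for all sufficiently large $r$.

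For real $s\ge1$, the class $C^s$ consists of the $\lfloor s\rfloor$ times continuously differentiable maps whose highest derivative is, if $s$ is not an integer, locally Hölder with exponent $s-\lfloor s\rfloor$.

**Definition 1.2.** Let $s\ge1$ and $0<\gamma\le1$. Put $\nu=1/\gamma$ and $m=2\lfloor\nu/2\rfloor$. The pair $(s,\gamma)$ is admissible if

(A1) either $s>\nu$, or $s=\nu$ is an integer;

(A2) $(s-m)(\nu-1)\ge m-1$.

Some comments on these notions are in order.

(i) By the minimax theorem, $\lambda$ is exact of order 1 if and only if the problem of minimizing $\langle\lambda,f\rangle$ on $X_0$ has a Lagrange multiplier in $K^*$.

(ii) By Lemma 1.1(i) below, $\Delta_\gamma(r)$ is the Hausdorff distance, in the maximum norm, between the upper images $f(X_0)+R^l_+$ and $p_\gamma(X,r)+R^l_+$.

(iii) Condition (A2) is void for $\nu<2$. For $\gamma=1,\,1/2,\,2/5,\,1/3,\,1/4$, admissibility means $s\ge1,\,3,\,8/3,\,3,\,5$, respectively.

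In Ref. 1, the compactness of WE is reduced to a property of the separate components of $f$, and each efficient point is shown to be approached by its own path of penalized solutions. This suggests asking whether exactness can also be checked one scalar problem at a time. The difficulty is that the least exact parameter might be finite for every weight and yet unbounded on the compact set $\Lambda$.

Vector penalty functions of the above form go back to White (Ref. 2). Their exactness has been related to calmness (Ref. 3) and derived from error bounds (Ref. 4). Hölder error bounds are known for convex quadratic systems (Ref. 5), for linear matrix inequalities (Ref. 6), and, with tight worst-case exponent, for convex polynomial systems (Ref. 7). An error bound gives a common parameter for a whole class of Lipschitz objectives. It gives no exactness for orders above its exponent, and a smooth convex system need not have any Hölder error bound. For a single objective, Refs. 8–9 derive multiplier rules from the exactness of lower-order penalties.

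The closest result known to us is that of Li (Ref. 10): for differentiable convex inequalities, the Abadie constraint qualification implies a local Lipschitz error bound. The analogous implication fails for general convex sets (Ref. 11). These results concern systems that provide multipliers for all objectives, whereas we assume exactness only for the weighted sums of the given ones.

In this paper, we determine when exactness of every weight implies exactness of $p_\gamma$. Over all problems with a polyhedral cone and $g\in C^s$, the implication holds precisely when $(s,\gamma)$ is admissible (Theorem 4.1). For $\gamma=1$ and $g\in C^1$, it characterizes the polyhedral cones among finite-dimensional cones (Theorem 4.2). Section 2 proves the underlying uniform estimate, Section 3 applies it to penalty methods, and Section 4 establishes the converses.

We shall use Proposition 2.2 of Ref. 1: since WE is nonempty and compact, each function $\max\{f_i,d\}$ has bounded sublevel sets on $X$. Fix $x_0\in X_0$ and put

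$$B=\{x\in X: d(x)\le1,\ \min_i f_i(x)\le\max_i f_i(x_0)\}.$$

**Lemma 1.1.**

(i) $B$ is compact and contains WE. The value $v(\lambda)$ is attained in $X_0\cap B$ and is continuous in $\lambda$. Moreover,
$$f(X_0)+R^l_+=\{y:\langle\lambda,y\rangle\ge v(\lambda),\ \forall\lambda\in\Lambda\}.$$

(ii) Condition (1) holds if $\gamma\ge1$, and also if every weight is exact of order $\gamma$. Under (1), there exists $r_1$ such that
$$p_\gamma(x,r)-f(x_0)\in\operatorname{int}R^l_+,\qquad\forall x\in X\setminus B,\quad r\ge r_1.\tag{2}$$

(iii) Under (1), $p_\gamma$ is exact if and only if $\Delta_\gamma(r)=0$ for some $r$. In this case, also $\mathrm E_r=\mathrm E$ for large $r$.

**Proof.** (i) Compactness follows from the result just quoted. Every feasible point outside $B$ is strictly dominated by $x_0$. Hence $f(X_0)+R^l_+=f(X_0\cap B)+R^l_+$, and this convex set is closed. The formula follows by separation, and the other assertions are immediate.

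(ii) Each $f_i$ is bounded below on $\{x\in X:d(x)\le1\}$. If $d(x)>1$, this set contains $x_0+(x-x_0)/d(x)$, so convexity gives $f_i(x)\ge-Cd(x)$ with $C$ independent of $x$. This proves (1) for $\gamma\ge1$. Exactness of the $l$ unit weights also gives (1). For (2), use the definition of $B$ if $d(x)\le1$. If $d(x)>1$, use $f_i(x)+rd(x)^\gamma\ge m_0+r-r_0$ for $r\ge r_0$.

(iii) If $\Delta_\gamma(r)=0$, then $p_\gamma(X,r)\subset f(X_0)+R^l_+$ by (i). For any larger parameter, every infeasible point is therefore strictly dominated in the penalty problem by a feasible one. So the two problems have the same weakly efficient and efficient solutions. Conversely, let $\mathrm{WE}_r=\mathrm{WE}$ with $r\ge r_1$. By (2), each $\langle\lambda,p_\gamma(\cdot,r)\rangle$ attains its minimum on $X$. A minimizer lies in $\mathrm{WE}_r\subset X_0$, so $\Delta_\gamma(\lambda,r)=0$. □

## 2. Uniform Calmness under Smooth Inequality Constraints

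In this section, we show that calmness of order $\gamma$, whenever it holds, holds with a constant that depends on the objective only through the size of its subgradients. The letters $C$ and $c$ denote positive constants that may change from line to line.

We begin with a single function. Let $q:R^n\to[0,\infty)$ be convex, of class $C^s$, and zero on a nonempty convex set $F$. For $\bar x\in F$ and integers $0\le i\le s$, define

$$S(i)=\{h\in R^n: q(\bar x+th)=o(|t|^i)\ \text{as }t\to0\}.$$

Such subspaces were used by Schulz (Ref. 12) for smooth convex functions of finite type. Here $q$ has only finite smoothness and may be flat in some directions.

**Lemma 2.1.** The set $S(i)$ is a linear subspace that contains $F-F$ and does not depend on $\bar x\in F$. We have $S(0)=R^n$, and $S(i)=S(i-1)$ for odd $i$. If $h\in S(i)$, then $q(\bar x+th)=O(|t|^{\min\{i+1,s\}})$.

**Proof.** The set is a subspace because $q$ is convex and nonnegative. By Taylor's formula, $h\in S(i)$ if and only if the derivatives of $t\mapsto q(\bar x+th)$ of order at most $i$ vanish at $0$. This gives the last estimate. It also gives the assertion for odd $i$, since the leading term of a nonnegative function cannot have odd order.

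Let $\hat x\in\operatorname{ri}F$, and write $\hat x=\theta\bar x+(1-\theta)x'$ with $x'\in F$ and $0<\theta\le1$. Then $q(\hat x+\theta th)\le\theta q(\bar x+th)$, so the subspace at $\bar x$ is contained in the one at $\hat x$. In particular, all relative interior points give the same subspace, which contains $F-F$. The reverse inclusion follows from the continuity of the derivatives and the density of $\operatorname{ri}F$ in $F$. □

The next estimate is the source of condition (A2).

**Lemma 2.2.** Let $i$ be even, $2\le i<s$, and $\delta=\min\{1,s-i\}$. Then, for $x$ in any bounded set,

$$\operatorname{dist}(x-\bar x,S(i))\le C\,q(x)^{\delta/(i-1+\delta)}.$$

In particular, the exponent is $1/i$ if $s\ge i+1$.

**Proof.** We take $\bar x=0$, put $t=q(x)$, and use induction on $i$. Decompose $x$ orthogonally as

$$x=x_2+x_4+\dots+x_i+w,\qquad x_j\in S(j-2)\cap S(j)^\perp,\quad w\in S(i).$$

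For even $j\le i$, we have $S(j-2)=S(j-1)$. Thus, by Taylor's formula, $q(y)\le C\|y\|^j$ for bounded $y\in S(j-2)$. For even $j<i$, the induction hypothesis gives $\|x_j\|\le Ct^{1/j}$, and hence $q(-x_j)\le Ct$. The point $y_0=(2/i)(x_i+w)$ is the average of $x,-x_2,\dots,-x_{i-2}$. Therefore $q(y_0)\le Ct$.

On $V=S(i-2)$, the Taylor polynomial of $q$ of order $i$ is a homogeneous form $P$ of degree $i$, and

$$Dq(y)[h]=DP(y)[h]+O(\|y\|^{i-1+\delta}\|h\|)\tag{3}$$

for bounded $y,h\in V$. The form $P(y)=\lim_{\tau\downarrow0}\tau^{-i}q(\tau y)$ is convex and nonnegative on $V$, and its zero set is $S(i)$. Hence $P$ is invariant under translations by $S(i)$, and $P\ge c$ on the unit sphere of $V\cap S(i)^\perp$.

Suppose that $x_i\neq0$, and let $y=\tau x_i/\|x_i\|$ with $\tau>0$ bounded. By convexity,

$$Dq(y)[y_0]\le2\,[q(y+y_0/2)-q(y)]\le q(2y)+q(y_0)\le C(\tau^i+t).$$

On the other hand, Euler's identity gives

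$$DP(y)[y_0]=2\tau^{i-1}\|x_i\|\,P(x_i/\|x_i\|)\ge c\,\tau^{i-1}\|x_i\|.$$

Combining these inequalities with (3), we obtain

$$\|x_i\|\le C(t\tau^{1-i}+\tau^\delta).$$

Take $\tau=t^{1/(i-1+\delta)}$, or let $\tau\downarrow0$ if $t=0$. This gives the required bound for $x_i$. The other $x_j$ satisfy it as well, because $\delta/(i-1+\delta)\le1/i$. □

For the rest of this section, **$K$ is polyhedral, $g\in C^s$, and $(s,\gamma)$ is admissible.** Put $N=\lfloor\nu\rfloor$.

Compose $g$ with finitely many functionals defining $K$, and adjoin the affine functions defining $X$. This gives convex $C^s$ functions $g_j$, $j\in J$, with $X_0=\{x:g_j(x)\le0,\ j\in J\}$. Let $\rho(x)=\max\{0,\max_jg_j(x)\}$. Hoffman's theorem (Ref. 13) states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Consequently,

$$c\rho(x)\le d(x)\le C\rho(x),\qquad \forall x\in X.\tag{4}$$

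Fix $\hat x\in\operatorname{ri}X_0$. Let $L$ be the span of $X_0-\hat x$, and let $J_0=\{j:g_j(\hat x)=0\}$. For $j\in J_0$, the function $g_j$ vanishes on $X_0$, so $a_j=\nabla g_j(\hat x)$ is orthogonal to $L$. The function

$$q_j(x)=g_j(x)-\langle a_j,x-\hat x\rangle$$

is convex, nonnegative, and zero on $X_0$. Denote its subspaces by $S_j(i)$.

We define polyhedral cones $D_1,\dots,D_N$ recursively. The cone $D_M$ consists of the vectors $h$ such that, for all $j\in J_0$,

$$\langle a_j,h\rangle\le0,\quad\text{and}\quad h\in S_j(i)\ \text{ for each even } i\in[2,M]\text{ with }a_j\perp D_{\lfloor M/i\rfloor}.\tag{5}$$

By induction, $D_1\supset\dots\supset D_N\supset L$. The separation of the constraints that vanish on $X_0$, and their treatment in successive stages, follow the ideas of Refs. 5, 7, and 14. The cones $D_M$ record in addition the order at which each direction is excluded.

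**Proposition 2.1.** For $x$ in any bounded set, $\operatorname{dist}(x-\hat x,D_N)\le C\rho(x)^\gamma$.

**Proof.** Put $z=x-\hat x$ and $\rho=\rho(x)$. We show by induction on $M$ that $\operatorname{dist}(z,D_M)$ is at most $C\rho^{1/M}$ if $M=1$ or $M<m$, and at most $C\rho^\gamma$ in all cases. By Hoffman's theorem, it suffices to bound the violation of each condition in (5). First, $\langle a_j,z\rangle\le g_j(x)\le\rho$. This settles $M=1$.

Now let $i\in[2,M]$ be even, let $M'=\lfloor M/i\rfloor$, and suppose that $a_j\perp D_{M'}$. Since $M\le m+1$ and $m\ge2$, we have $M'<m$. The induction hypothesis yields $|\langle a_j,z\rangle|\le C\rho^{1/M'}$. Hence $q_j(x)\le C\rho^{1/M'}$.

If $i<m$, then $s\ge i+2$, and Lemma 2.2 gives

$$\operatorname{dist}(z,S_j(i))\le C\rho^{1/(iM')}\le C\rho^{1/M}.$$

If $i=m$, then $M\ge m$ and $M'=1$. Condition (A2) implies that $s>m$ and that $\delta=\min\{1,s-m\}$ satisfies $\delta(\nu-1)\ge m-1$. Equivalently, $\delta/(m-1+\delta)\ge\gamma$. Lemma 2.2 then gives $\operatorname{dist}(z,S_j(m))\le C\rho^\gamma$. As $1/M\ge\gamma$, the induction is complete. □

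Conversely, the directions in $\operatorname{ri}D_N$ can be followed at negligible cost.

**Proposition 2.2.** Let $\bar x\in X_0$ and $h\in\operatorname{ri}D_N$. There is a curve $z(t)=th+o(t)$, $t\downarrow0$, such that, for every $j\in J_0$,

$$\max\{0,g_j(\bar x+z(t))\}=o(t^\nu).$$

If $j\in J_0$ and $g_j$ is affine, then $g_j(\bar x+z(t))\le0$.

**Proof.** Choose $h_M\in\operatorname{ri}D_M$ with $h_N=h$, and choose numbers $\nu<\theta_1<\dots<\theta_N=N+1$. Put

$$\pi_M=\frac{\theta_M}{M+1},\qquad z(t)=\sum_{M=1}^Nt^{\pi_M}h_M.$$

Then $\pi_N=1$ and $\pi_M>1$ for $M<N$, so $z(t)=th+o(t)$. The last assertion holds because $\langle a_j,h_M\rangle\le0$.

Fix $j\in J_0$. By the convexity of $q_j$,

$$g_j(\bar x+z(t))\le\sum_{M=1}^N\varphi_M(t),\qquad \varphi_M(t)=t^{\pi_M}\langle a_j,h_M\rangle+\frac1N\,q_j(\bar x+Nt^{\pi_M}h_M).$$

Let $N_j$ be the least $M$ with $a_j\perp D_M$, and put $N_j=N+1$ if there is none. For $M<N_j$, we have $\langle a_j,h_M\rangle<0$. Thus, for small $t$,

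$$\varphi_M(t)\le-c\,t^{\pi_M}.\tag{6}$$

For $M\ge N_j$, we have $\langle a_j,h_M\rangle=0$. By (5) and Lemma 2.1, $h_M\in S_j(i)$ with $i=\lfloor M/N_j\rfloor$. If $i<N$, then $i+1\le s$ and $(i+1)N_j\ge M+1$. Therefore,

$$\varphi_M(t)=O(t^{\pi_M(i+1)})=O(t^{\theta_M/N_j}).\tag{7}$$

If $i=N$, then $M=N$ and $N_j=1$, and we have $\varphi_N(t)=o(t^\nu)$. This follows from the definition of $S_j(N)$ if $\nu=N$, and otherwise from Lemma 2.1 and (A1).

Consequently, if $N_j=1$, all the terms are $o(t^\nu)$. If $N_j\ge2$, the exponents in (7) exceed $\theta_{N_j-1}/N_j=\pi_{N_j-1}$. By (6), the sum is then negative for small $t$. □

We can now prove the uniform estimate.

**Theorem 2.1.** Let $K$ be polyhedral, $g\in C^s$, and $(s,\gamma)$ admissible. There exists $\kappa>0$ with the following property. Let $\phi:R^n\to R$ be convex and $\bar x\in X_0\cap B$. Suppose that, for some $r>0$,

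$$\phi(x)+rd(x)^\gamma\ge\phi(\bar x)\quad\text{for all }x\in X\text{ near }\bar x.\tag{8}$$

Then there exists $\xi\in\partial\phi(\bar x)$ such that

$$\phi(x)+\kappa\|\xi\|\,d(x)^\gamma\ge\phi(\bar x),\qquad\forall x\in B.$$

**Proof.** Let $I=\{j\notin J_0:g_j(\bar x)=0\}$ and

$$T=\{h\in D_N:\langle\nabla g_j(\bar x),h\rangle\le0,\ j\in I\}.$$

Suppose first that $h\in\operatorname{ri}D_N$ satisfies the inequalities indexed by $I$ strictly. For small $t$, the curve $x(t)=\bar x+z(t)$ of Proposition 2.2 satisfies all the constraints outside $J_0$ and the affine ones in $J_0$. Hence $x(t)\in X$, and $d(x(t))^\gamma=o(t)$ by (4). Since $\phi$ is locally Lipschitz, (8) implies $\phi'(\bar x;h)\ge0$.

Such directions are dense in $T$. Indeed, $\hat x-\bar x\in L$ and

$$\langle\nabla g_j(\bar x),\hat x-\bar x\rangle\le g_j(\hat x)<0,\qquad j\in I.\tag{9}$$

So any $h\in T$ is approximated by $h+\eta(\hat x-\bar x)+\eta^2h'$, where $h'\in\operatorname{ri}D_N$ and $\eta\downarrow0$. Thus $\phi'(\bar x;\cdot)\ge0$ on $T$.

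As $\partial\phi(\bar x)$ is compact and convex, separation gives $\xi\in\partial\phi(\bar x)$ such that $-\xi$ lies in the polar cone $T^\circ$. By the Farkas lemma,

$$-\xi=w+\sum_{j\in I}\mu_j\nabla g_j(\bar x),\qquad w\in D_N^\circ,\quad\mu_j\ge0.\tag{10}$$

Take the inner product with $\hat x-\bar x$. Since $w\perp L$, (9) yields

$$\sum_{j\in I}\mu_j|g_j(\hat x)|\le\|\xi\|\,\|\hat x-\bar x\|.$$

It follows that $\sum_j\mu_j\le C\|\xi\|$, and then $\|w\|\le C\|\xi\|$, with $C$ independent of $\phi$ and $\bar x$. For $x\in B$, Proposition 2.1 and (4) now give

$$\begin{aligned}\phi(\bar x)-\phi(x)&\le\langle w,x-\hat x\rangle+\sum_{j\in I}\mu_jg_j(x)\\&\le\|w\|\operatorname{dist}(x-\hat x,D_N)+\rho(x)\sum_{j\in I}\mu_j\le\kappa\|\xi\|\,d(x)^\gamma.\end{aligned}$$

□

**Remark 2.1.** Under the assumptions of the theorem, the proof shows that (10) is necessary and sufficient for (8) to hold with some $r$. For $N=1$, (10) is the Karush–Kuhn–Tucker condition.

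## 3. Applications to Penalty Type Methods

In this section, we apply Theorem 2.1 to the penalty function $p_\gamma$. Let $\omega$ bound the norms of the subgradients of $f_1,\dots,f_l$ at the points of $B$.

**Theorem 3.1.** Let $K$ be polyhedral, $g\in C^s$, and $(s,\gamma)$ admissible. Assume (1). Then there exists $r^*>0$ such that:

(i) Every weight $\lambda$ that is exact of order $\gamma$ satisfies $\Delta_\gamma(\lambda,r^*)=0$.

(ii) A feasible point that belongs to $\mathrm{WE}_r$ for some $r$ belongs to $\mathrm{WE}_r$ for every $r\ge r^*$.

(iii) The set of weights that are exact of order $\gamma$ is closed. If it is dense in $\Lambda$, then $\mathrm{WE}_r=\mathrm{WE}$ and $\mathrm E_r=\mathrm E$ for all $r>r^*$.

**Proof.** Let $r^*\ge\max\{r_1,\kappa\omega\}$ be positive.

(i) Apply Theorem 2.1 to $\phi=\langle\lambda,f\rangle$ and one of its minimizers in $X_0\cap B$. This gives $\langle\lambda,p_\gamma(x,r^*)\rangle\ge v(\lambda)$ on $B$. On $X\setminus B$, the same inequality follows from (2).

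(ii) For $\bar x\in X_0$, put $\phi(x)=\max_i[f_i(x)-f_i(\bar x)]$. Then $\bar x\in\mathrm{WE}_r$ if and only if $\phi+rd^\gamma\ge0$ on $X$. If this holds for some $r$, then $\bar x\in\mathrm{WE}\subset B$, and Theorem 2.1 gives $\phi+r^*d^\gamma\ge0$ on $B$. On $X\setminus B$, (2) gives $\phi+r^*d^\gamma>\phi(x_0)\ge0$.

(iii) By (i), the exact weights are those for which $\langle\lambda,p_\gamma(x,r^*)\rangle\ge v(\lambda)$ for all $x\in X$. This condition is closed, since $v$ is continuous. If the set is dense, then $\Delta_\gamma(r^*)=0$, and the proof of Lemma 1.1(iii) applies. □

The same estimate controls penalty functions that are not exact. It shows that power rates of convergence pass from the individual weights to the whole upper image.

**Corollary 3.1.** Let $K$ be polyhedral and $g\in C^s$. Let $\gamma,\beta>0$, and assume (1). Suppose that $\alpha=\gamma\beta/(1+\beta)\le1$ and that $(s,\alpha)$ is admissible. If $\Delta_\gamma(\lambda,r)=O(r^{-\beta})$ as $r\to+\infty$ for each $\lambda$ in a dense subset of $\Lambda$, then $\Delta_\gamma(r)=O(r^{-\beta})$.

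**Proof.** For such a weight and all large $r$,

$$v(\lambda)-\langle\lambda,f(x)\rangle\le rd(x)^\gamma+C_\lambda r^{-\beta},\qquad \forall x\in X.$$

For small $d(x)>0$, choose $r=d(x)^{-\gamma/(1+\beta)}$. The right-hand side becomes $(1+C_\lambda)d(x)^\alpha$. Theorem 2.1, applied with order $\alpha$, yields

$$v(\lambda)-\langle\lambda,f(x)\rangle\le\kappa\omega\, d(x)^\alpha,\qquad\forall x\in B.$$

By continuity, this holds for all $\lambda\in\Lambda$. Together with (2), it gives, for $r\ge r_1$,

$$\Delta_\gamma(r)\le\sup_{t\ge0}(\kappa\omega t^\alpha-rt^\gamma)=O(r^{-\beta}).$$

□

**Remark 3.1.** For $g\in C^\infty$, the admissibility requirement is met for every order in $(0,1]$. For the quadratic penalty and the rate $1/r$, Corollary 3.1 needs only $g\in C^1$.

## 4. Characterization of the Required Smoothness and Cones

In this section, we show that admissibility and polyhedrality cannot be dispensed with. The following lemma converts a defect of a constraint into a biobjective problem.

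**Lemma 4.1.** Let $G:R^2\to Y$ be continuous and $K$-convex with $G(0)=0$, and write $d(z)=\operatorname{dist}(G(z),-K)$. Let $Z\subset R^2$ be a polytope containing $0$, and let $a,b$ be linear functions with $|a|,|b|\le1/2$ on $Z$. Suppose that:

(a) for each $\epsilon\in(0,1]$, there exists $C_\epsilon$ such that $b-\epsilon a\le C_\epsilon d^\gamma$ on $Z$;

(b) there is no $C$ such that $b\le Cd^\gamma$ on $Z$.

Consider (P) with $X=[0,1]\times Z$, $g(u,z)=G(z)$, and

$$f_1(u,z)=-u,\qquad f_2(u,z)=\max\Big\{0,\ \max_{0\le\tau\le1}\big[2\tau u-\tau^2(1-a(z))-b(z)\big]\Big\}.$$

Then every weight is exact of order $\gamma$, but $\mathrm{WE}\not\subset\mathrm{WE}_r$ for every $r>0$.

**Proof.** The objectives are finite and convex. Since $X$ is compact and $X_0\ne\emptyset$, WE is nonempty and compact. For $u\in[0,1]$, the point $(u,0)$ is feasible, and $f(u,0)=(-u,u^2)$.

The weight $(0,1)$ is exact, because $f_2\ge0=f_2(0,0)$. Let $\lambda_1>0$, and let $\tau$ minimize $-\lambda_1u+\lambda_2u^2$ on $[0,1]$. Then $\tau>0$, and $(2\lambda_2\tau-\lambda_1)(u-\tau)\ge0$ on $[0,1]$. By (a),

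$$f_2(u,z)\ge2\tau u-\tau^2-C_{\tau^2}\,d(z)^\gamma.\tag{11}$$

Hence, on $X$,

$$\langle\lambda,f(u,z)\rangle\ge\langle\lambda,f(\tau,0)\rangle-\lambda_2C_{\tau^2}\,d(z)^\gamma.$$

So $\lambda$ is exact and $(\tau,0)\in\mathrm{WE}$. Every $\tau\in(0,1)$ arises in this way, from the weight proportional to $(2\tau,1)$.

Given $r$, use (b) to choose $z\in Z$ with $b(z)>8rd(z)^\gamma$. Put $u=[b(z)(1-a(z))]^{1/2}\in(0,1)$. Then $f_2(u,z)=0$, and $rd(z)^\gamma<u^2/4<u/2$. Consequently, both components of $p_\gamma((u,z),r)$ are smaller than those of $f(u/2,0)=(-u/2,u^2/4)$. Thus $(u/2,0)\in\mathrm{WE}\setminus\mathrm{WE}_r$. □

In the next two propositions,

$$Y=R,\quad K=R_+,\quad z=(y,w),\quad Z=[0,1/2]^2,\quad a(z)=w,\quad b(z)=y.$$

**Proposition 4.1.** If (A1) fails, there is a convex function $G\in C^s$ satisfying the assumptions of Lemma 4.1.

**Proof.** Here $\nu>1$. Take the convex function $G(z)=(\|z\|-w)^\nu$, which is positively homogeneous of degree $\nu$. For $w>0$, it equals $|y|^{2\nu}(\|z\|+w)^{-\nu}$, and it is smooth at all other nonzero points. Since $2\nu>\lfloor\nu\rfloor+1$, it is of class $C^{\lfloor\nu\rfloor+1}$ away from the origin. By homogeneity, $G\in C^s$ for $s<\nu$, and also for $s=\nu$ if $\nu$ is not an integer.

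We have $d(z)^\gamma=\|z\|-w$. For $C_\epsilon=(1+\epsilon^2)/(2\epsilon)$, the Cauchy–Schwarz inequality gives $y+(C_\epsilon-\epsilon)w\le C_\epsilon\|z\|$, which is (a). Condition (b) follows from $d(y,1/2)^\gamma\le y^2$. □

For (A2), we perturb the function $y^m$ by tilting its valley slightly at a sequence of small scales. Convexity is restored by terms that grow only linearly.

**Proposition 4.2.** If (A1) holds and (A2) fails, there is a convex function $G\in C^s$ satisfying the assumptions of Lemma 4.1.

**Proof.** Here $m\ge2$, and $\delta=s-m$ satisfies $0\le\delta<(m-1)/(\nu-1)\le1$. Thus $\zeta=m-1-\delta(\nu-1)>0$. Put $\epsilon_0=1$, and choose successively $0<\epsilon_k\le\epsilon_{k-1}/8$ such that

$$\epsilon_k^{\zeta}\le k^{-1}(2^{-k-2}\epsilon_{k-1})^{\nu-1}.\tag{12}$$

For $k\ge1$, let $\tau_k=2^{-k}\epsilon_k^\delta$ and $\sigma_k=\sum_{j\ge k}\tau_j\le1$.

Let $\chi:R^2\to[0,1]$ be smooth, equal to $0$ for $\|z\|\le1$ and to $1$ for $\|z\|\ge2$. Let $\psi$ be a smooth convex function that vanishes on $[0,1/2]$, satisfies $\psi''>0$ on $(1/2,3)$, and is affine on $[3,\infty)$. Then $\Psi(z)=\psi(\|z\|)$ is smooth and convex, and $0\le\Psi(z)\le C\|z\|$. Its derivatives of each positive order are bounded, and its Hessian is positive definite for $1\le\|z\|\le2$. With a constant $A>0$ to be fixed, define

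$$u_k(z)=y-w\sum_{j\ge k}\tau_j\chi(z/\epsilon_j),\qquad G(z)=u_1(z)^m+A\sum_{k\ge1}\tau_k\epsilon_k^m\Psi(z/\epsilon_k).$$

Clearly, $G\ge0$ and $G(0)=0$, so $d=G$.

*Smoothness.* We have $u_k=u_{k+1}$ for $\|z\|\le\epsilon_k$, and $u_{k+1}=y-\sigma_{k+1}w$ for $\|z\|\ge\epsilon_k$. Since $u_k\to y$, telescoping gives

$$G=y^m+\sum_{k\ge1}G_k,\qquad G_k(z)=\tau_k\epsilon_k^m\,(\Gamma_k+A\Psi)(z/\epsilon_k),$$

where

$$\Gamma_k(z)=\tau_k^{-1}\big[(y-\sigma_{k+1}w-\tau_kw\chi(z))^m-(y-\sigma_{k+1}w)^m\big].$$

For $\|z\|\ge2$, $\Gamma_k$ is a form of degree $m$. By the binomial formula, its derivatives of orders $m$ and $m+1$ are bounded on $R^2$, uniformly in $k$. Hence $\|D^mG_k\|\le C\tau_k$ and $\|D^{m+1}G_k\|\le C\tau_k/\epsilon_k$. It follows that

$$\|D^mG_k(z)-D^mG_k(z')\|\le C\tau_k\min\{1,\|z-z'\|/\epsilon_k\}\le C2^{-k}\|z-z'\|^\delta.$$

Each $G_k$ vanishes near $0$. So the series converges in $C^m$ on bounded sets, $G\in C^s$, and

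$$G(z)=y^m+o(\|z\|^m),\qquad z\to0.\tag{13}$$

*Convexity.* Away from the origin and the disjoint annuli $\epsilon_k\le\|z\|\le2\epsilon_k$, the function $u_1$ is locally linear. As $m$ is even, the Hessian of $u_1^m$ is positive semidefinite there. On the $k$th annulus, $|u_1|\le C\epsilon_k$ and $\|\nabla^2u_1\|\le C\tau_k/\epsilon_k$. Therefore,

$$\nabla^2(u_1^m)\succeq m\,u_1^{m-1}\nabla^2u_1\succeq-C\tau_k\epsilon_k^{m-2}I.$$

On this annulus, the $k$th term of the second sum in the definition of $G$ contributes at least $cA\tau_k\epsilon_k^{m-2}I$ to the Hessian. The other terms of that sum are convex. The constants $c$ and $C$ here do not depend on $k$ or $A$. For large $A$, we thus have $\nabla^2G\succeq0$ away from the origin, and by continuity everywhere.

*Condition (a).* It suffices to consider the points of $Z$ with $y>\epsilon w$. For these, $\|z\|\le Cy$, so (13) gives $G(z)\ge y^m/2$ near the origin. Since $G(\theta z)\le\theta G(z)$ for $0\le\theta\le1$, we obtain $G(z)\ge cy^m$ at all such points. As $\gamma\le1/m$, this gives $y-\epsilon w\le y\le C_\epsilon G(z)^\gamma$.

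*Condition (b).* Put $w_k=\epsilon_{k-1}/4$, $y_k=\sigma_kw_k$, and $z_k=(y_k,w_k)\in Z$. Then $2\epsilon_k\le\|z_k\|<\epsilon_{k-1}/2$. Hence $u_1(z_k)=0$, and $\Psi(z_k/\epsilon_j)=0$ for $j<k$. Consequently,

$$G(z_k)\le C\sum_{j\ge k}\tau_j\epsilon_j^{m-1}w_k\le C\epsilon_k^{m-1}y_k.$$

Using $y_k\ge\tau_kw_k$ and (12), we get

$$G(z_k)/y_k^\nu\le C\epsilon_k^{\zeta}\,(2^{-k-2}\epsilon_{k-1})^{1-\nu}\le C/k.$$

This proves (b). □

We now have the following characterization of the required smoothness.

**Theorem 4.1.** Let $s\ge1$ and $0<\gamma\le1$. The following statements are equivalent:

(i) The pair $(s,\gamma)$ is admissible.

(ii) For every problem (P) with $K$ polyhedral and $g\in C^s$, if every weight is exact of order $\gamma$, then $p_\gamma$ is exact.

(iii) Statement (ii) holds for the problems with $l=2$, $n=3$, $Y=R$, and $K=R_+$.

**Proof.** If every weight is exact, then (1) holds by Lemma 1.1(ii). So (i) implies (ii) by Theorem 3.1. Clearly, (ii) implies (iii). If (i) fails, then (iii) fails by Propositions 4.1–4.2 and Lemma 4.1. □

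To characterize the cones, we use Mirkil's theorem (Ref. 15): a closed convex cone in a finite-dimensional space is polyhedral if all its two-dimensional projections are closed.

**Theorem 4.2.** Let $K$ be a closed convex cone in a finite-dimensional space $Y$. The following statements are equivalent:

(i) $K$ is polyhedral.

(ii) For every problem (P) with this cone and $g\in C^1$, if every weighted sum has a Lagrange multiplier, then $p_1$ is exact.

(iii) Statement (ii) holds for the problems with $l=2$, $n=3$, and linear $g$.

**Proof.** Since $(1,1)$ is admissible, (i) implies (ii), and (ii) implies (iii). Suppose that $K$ is not polyhedral. Then neither is $K^*$. By Mirkil's theorem, there is a linear map $G:R^2\to Y$ such that the convex cone $H=G^*K^*$ is not closed.

Choose $b\in\operatorname{cl}H\setminus H$ and $-a\in\operatorname{ri}H$. Let $Z$ be a square centered at $0$ on which $|a|,|b|\le1/2$. For $\epsilon>0$, we have $b-\epsilon a\in\operatorname{ri}H$, so $b-\epsilon a=G^*\mu$ for some $\mu\in K^*$. Hence $b-\epsilon a\le\|\mu\|d$, which is condition (a) of Lemma 4.1.

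The function $d$ is the support function of the compact convex set $G^*K^0$. If $b\le Cd$ on $Z$, then the same holds on $R^2$, and $b\in C\,G^*K^0\subset H$, a contradiction. So (b) holds as well, and (iii) fails by Lemma 4.1. □

**Remark 4.1.**

(i) The last argument works in any normed space as soon as some $G^*K^*$ is not closed, because $K^0$ is weak* compact. For semi-infinite constraints, take $Y=C[0,1]$ with its nonnegative cone and $(Gz)(t)=z_1t+z_2t^2$. Then $(1,0)\in\operatorname{cl}H\setminus H$, so the implication in (ii) fails for this cone too.

(ii) Theorem 4.2 concerns the order $\gamma=1$ only. Also, the second objective in Lemma 4.1 is nonsmooth, so the necessity statements above are not claimed for the subclass of problems with smooth objectives.

Finally, we measure the failure for semidefinite programs with linear data. Multipliers for all the weighted sums need not improve at all on the order supplied by an error bound. The chain of blocks below is a homogenized form of the repeated-squaring examples known from Refs. 5–6.

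Let $k\ge1$ and $\theta=2^{-k}$. Consider (P) with

$$x=(u,\zeta,w,y_1,\dots,y_k)\in X=[0,1]\times[0,2]\times[0,1/2]\times[0,1]^k,\qquad f(x)=(-u,\zeta).$$

Let $Y$ be the space of symmetric matrices of order $2k+2$ with the Frobenius norm, let $K$ be the positive semidefinite cone, and let $g=-\operatorname{diag}(A_0,\dots,A_k)$, where $y_0=0$ and

$$A_0=\begin{pmatrix}\zeta+y_k&u\\u&1-w\end{pmatrix},\qquad A_j=\begin{pmatrix}w&y_j\\y_j&y_{j-1}\end{pmatrix},\quad j=1,\dots,k.$$

**Proposition 4.3.** For this problem:

(i) Every weighted sum has a Lagrange multiplier.

(ii) $\operatorname{dist}(x,X_0)\le Cd(x)^\theta$ on $X$.

(iii) $p_\gamma$ is exact if and only if $\gamma\le\theta$. For $\gamma>\theta$ and large $r$,
$$c\,r^{-\theta/(\gamma-\theta)}\le\Delta_\gamma(r)\le C\,r^{-\theta/(\gamma-\theta)}.$$

**Proof.** Let $x\in X$ and $t=d(x)$. Every $A_j+tI$ is positive semidefinite. Thus

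$$y_j^2\le(w+t)(y_{j-1}+t),\qquad j=1,\dots,k,\tag{14}$$

and testing $A_0+tI$ with the vector $(1,-\tau)$ gives

$$\zeta+y_k\ge2\tau u-\tau^2(1-w)-(1+\tau^2)t,\qquad\forall\tau\in R.\tag{15}$$

(i) By (14), $y_j\le\epsilon(w+t)/2+(y_{j-1}+t)/(2\epsilon)$ for every $\epsilon>0$. Induction on $j$, with $\epsilon^2$ in place of $\epsilon$ for the preceding index, gives $y_k\le\epsilon w+C_\epsilon t$. Taking $\epsilon=\tau^2$ and using (15), we obtain (11) with $\gamma=1$, for each $\tau\in(0,1]$. Also, $\zeta\ge0$, and the points $(\tau,\tau^2,0,\dots,0)$, $0\le\tau\le1$, are feasible. As in Lemma 4.1, every weight is exact of order 1. For the weight proportional to $(2\tau,1)$, the point $(\tau,\tau^2,0,\dots,0)$ is optimal.

(ii) By (14), $y_j\le Ct^{2^{-j}}\le Ct^\theta$. Taking $\tau=u/(1-w)\le2$ in (15) gives $\zeta\ge u^2/(1-w)-Ct^\theta$. Replace every $y_j$ by $0$, and replace $\zeta$ by $\max\{\zeta,u^2/(1-w)\}$. This produces a feasible point within distance $Ct^\theta$.

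(iii) By (ii), $v(\lambda)-\langle\lambda,f(x)\rangle\le Cd(x)^\theta$ uniformly in $\lambda$. Since $X$ is compact, this proves exactness for $\gamma\le\theta$ and the upper estimate for $\gamma>\theta$.

For $0<\eta\le1$, take

$$w=1/2,\qquad \zeta=0,\qquad y_j=\eta^{2^{-j}}/2\quad(j\ge1),\qquad u=\eta^{\theta/2}/2.$$

All the blocks other than $A_1$ are positive semidefinite, and so is $A_1+\operatorname{diag}(0,\eta/2)$. Hence $d(x)\le\eta$. For $\lambda=(2u,1)/(1+2u)$, the proof of (i) gives

$$v(\lambda)-\langle\lambda,f(x)\rangle=u^2/(1+2u)\ge\eta^\theta/8.$$

Therefore $\Delta_\gamma(r)\ge\sup_{0<\eta\le1}(\eta^\theta/8-r\eta^\gamma)$. For $\gamma>\theta$, this yields the lower estimate and, by Lemma 1.1(iii), excludes exactness. □

For the quadratic penalty in this example, (i) gives $\Delta_2(\lambda,r)=O(1/r)$ for each weight. The upper image nevertheless converges at the exact rate $r^{-1/(2^{k+1}-1)}$. By Corollary 3.1, no such loss can occur under finitely many $C^1$ convex inequality constraints.
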